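# Forward Training of Predictive State Inference Machines Can Need Doubly Exponentially Many Trajectories

Claude

*Autonomous unpublished manuscript*

## Abstract

Predictive State Inference Machines (PSIMs) learn a filter by regressing future observations on the filter's own state. Forward Training of a PSIM is consistent in the realizable case, and its known finite-sample bound has only a square-root dependence on the horizon. That bound, however, does not compare the learned filter with the Bayes filter. We make this comparison for hidden Markov models (HMMs) with a known, well-conditioned emission matrix, when each step is exact least squares over all transition matrices.

For every horizon $T\ge3$ and every sufficiently large sample size $M\ge T$, we construct an HMM with $O(T)$ states on which, with probability $0.99$, the excess error at each step $t\ge3$ is $\Omega(M^{-2^{3-t}})$. An upper bound matches this up to a shift of three steps and a polynomial factor. The worst-case sample complexity of Forward Training at small constant accuracy is therefore $2^{2^{T+O(\log\log T)}}$, although counting pairs of observations solves the same problem with polynomially many trajectories. We also give a four-state HMM and an open set of initializations from which PSIM with DAgger never approaches the Bayes error, even with infinite data.

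## 1. Introduction

A recursive filter consumes its own output, so a learning error at one step changes the inputs at all later steps. The Predictive State Inference Machine of Sun, Venkatraman, Boots and Bagnell (2016) is designed for this situation. Its state is a prediction of future observations, and each update is trained on the states that the filter really produces. Later updates can then correct earlier mistakes.

Sun et al. give two training algorithms. Forward Training fits one update per time step. In the realizable case it recovers the Bayes filter from infinite data (their Theorem 4.1). With $M$ trajectories of length $T$, it is within $\tilde O(\sqrt{T/M})$, plus a complexity term, of any sequence of updates in the class (their Theorem 4.3). DAgger fits a single stationary update and has a similar guarantee in terms of regret (their Corollary 4.4).

In the last two results, the competing updates are evaluated on the *learner's* states. If those states have lost information, the competitor loses it too. We ask how far these results can be strengthened into guarantees against the Bayes filter run on its own states.

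We study a very favorable case. The system is a finite HMM whose emission matrix is known and well conditioned. The hypothesis class consists of the filters obtained from all transition matrices. This class is convex, is linear in its parameters, and contains the Bayes filter. Each regression minimizes the squared loss exactly.

Our three contributions in this setting are as follows.

1. In the worst case over HMMs, each step of Forward Training replaces the excess error by its square root. The error reaches an absolute constant after $\log_2\log_2M+O(1)$ steps (Theorem 1).
2. No HMM is substantially worse (Theorem 2), so the sample complexity is doubly exponential in the horizon (Corollary 3). The algorithm is responsible for this cost, since a counting estimator in the same class needs only polynomially many trajectories (Proposition 4).
3. The consistency theorem does not extend to DAgger. On a fixed four-state HMM, DAgger started from a lightly smoothed copy of the true transition matrix keeps a constant excess error at every iteration (Theorem 5).

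## 2. Related Work

Forward Training and DAgger come from imitation learning (Ross & Bagnell, 2010; Ross et al., 2011). Langford et al. (2009) proved consistency for a stagewise reduction from filtering to supervised learning, and Sun et al. (2016) is the closest work to ours. Later methods refine predictive state models by gradient descent on the inference loss (Downey et al., 2017) or use DAgger to train recurrent memories (Kumar & Isola, 2026). Green et al. (2026) show that one-step optimality does not determine a predictor's behavior on the states it generates. In our examples the learner is already trained on those states.

Errors that compound *exponentially* in the horizon are known in offline reinforcement learning (Wang et al., 2021) and in imitation with continuous actions (Simchowitz et al., 2025). Those results cover broad families of algorithms, and the error is multiplied by a factor at each step. Ours concerns one algorithm, and it is the exponent of $M$ that deteriorates. Foster et al. (2024) show that behavior cloning with the logarithmic loss can avoid dependence on the horizon. The idea that a least-squares projection can destabilize a map that is stable in another norm is familiar from approximate dynamic programming (Tsitsiklis & Van Roy, 1996), and our construction uses it.

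In system identification, regression on a filter's own state is called pseudo-linear regression. Ljung et al. (1975) showed that it can fail to converge for linear models, and Ford & Moore (1998) applied it to HMM transition probabilities. Cheng & Boots (2018) showed that the last iterate of value aggregation can diverge. Theorem 5 applies to the best iterate, in a realizable problem where the entire state has an unbiased regression target.

## 3. Preliminaries

### 3.1 Hidden Markov Models and Predictive States

We consider time-invariant HMMs with $n$ states and $n$ symbols. The transition matrix $P$ and the emission matrix $O$ are column-stochastic, with entries $P(s'|s)$ and $O(x|s)$. We write $e_x$ for a standard basis vector and $\|\cdot\|$ for the Euclidean norm.

We make two assumptions throughout. First, $O$ is known and invertible, and we set $\kappa=\|O^{-1}\|_{1\to1}$. The system is thus 1-observable. Second, the chain starts in a fixed state that emits a fixed symbol, so the initial predictive state is estimated exactly.

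Let $s_t$ and $x_t$ be the state and symbol at time $t$. The predictive state is $m_t=\mathbb E[e_{x_t}\mid x_1,\dots,x_{t-1}]$. Given a predictive state $m$ and a symbol $x$, the posterior over states is

$$q(m,x)_s=\frac{O(x|s)\,(O^{-1}m)_s}{m(x)}.$$

If $m(x)=0$, we fall back on a uniform prior and take $q(m,x)_s\propto O(x|s)$. The hypothesis class is

$$\mathcal F=\{F_W: W\text{ column-stochastic}\},\qquad F_W(m,x)=O\,W\,q(m,x).$$

The Bayes filter is $F_P$.

### 3.2 Training Algorithms

A training trajectory is a sequence $x_1,\dots,x_{T+1}$. Both algorithms start their rollouts at $\hat m_1=m_1$, and ties between minimizers may be broken arbitrarily.

**Forward Training.** For $t=1,\dots,T$, choose $W_t$ to minimize the average of $\|F_W(\hat m_t,x_t)-e_{x_{t+1}}\|^2$ over a batch of $M$ independent trajectories. Then set $\hat m_{t+1}=F_{W_t}(\hat m_t,x_t)$. All steps may share one batch, as in Algorithm 1 of Sun et al., or each may have an independent batch, as in their finite-sample analysis. Our results hold for both versions.

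**DAgger.** Start from a matrix $W^{(0)}$. Obtain $W^{(N+1)}$ by minimizing the same loss, averaged over $t=1,\dots,T$ and over the rollouts of $F_{W^{(0)}},\dots,F_{W^{(N)}}$.

The *excess error* of a learned filter at step $t$ is

$$\mathcal E_t=\mathbb E\,\|\hat m_{t+1}-m_{t+1}\|^2,$$

where the expectation is over a new trajectory. It equals the filter's squared loss minus that of the Bayes filter. We write $\mathbb E[\mathcal E_t]$ for its expectation over the training data.

## 4. Limits of Predictive State Inference Machines

### 4.1 Error Propagation

Least squares treats an error of size $1$ on a fraction $\varepsilon$ of the data like an error of size $\sqrt\varepsilon$ on all of it. Bayes' rule does not. An error of size $\sqrt\varepsilon$ in a prior can ruin the posterior after an event of probability $\sqrt\varepsilon$. Alternating the two operations can therefore turn $\varepsilon$ into $\sqrt\varepsilon$.

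We realize this with four states: an outside state $o$, and a *block* made of a common state $c$, a decoy $d$ and an impostor $i$. Symbols carry the names of states. The sensor reports the state, except that it misreads $c$ and $i$ as $d$ half of the time:

$$Oe_o=e_o,\qquad Oe_d=e_d,\qquad Oe_c=\tfrac12(e_c+e_d),\qquad Oe_i=\tfrac12(e_i+e_d).\tag{1}$$

This gives $\kappa=3$. In the true system only the impostor leads from one block to the next decoy.

Suppose that impostors make up a fraction $a^2$ of the data and that the filter mistakes them for decoys. The regression then learns that decoys lead to decoys. Ordinary trajectories give the decoy a posterior probability of order $a$, so they acquire a false prior of order $a$ on the next decoy. This swamps the next impostor, whose probability is a small multiple of $a$. The fraction of misidentified trajectories has grown from order $a^2$ to order $a$.

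All proofs are in the appendices.

### 4.2 Non-stationary Filters

**Theorem 1.** *There are absolute constants $\beta>0$ and $M_0$ with the following property. For every $T\ge3$ and $M\ge\max(M_0,T)$, there is an HMM with $4T+98$ states and $\kappa=3$ on which, with probability at least $0.99$, Forward Training over $\mathcal F$ satisfies*

$$\mathcal E_t\ \ge\ \beta\,M^{-2^{3-t}}\qquad\text{for all }3\le t\le T.$$

In particular, $\mathcal E_t\ge\beta/2$ for $t\ge\log_2\log_2M+3$. The average excess error is at least $\beta/4$ once $T\ge2\log_2\log_2M+8$. Hence no guarantee against the Bayes filter can have the form $\exp(\mathrm{poly}(T,n,\kappa))\,M^{-\alpha}$ with a fixed $\alpha>0$.

The next result shows that repeated square roots are the worst possible behavior.

**Theorem 2.** *There is an absolute constant $C$ such that, on every HMM of Section 3.1, Forward Training over $\mathcal F$ satisfies*

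$$\mathbb E[\mathcal E_t]\ \le\ C\kappa^2Tn^2\,M^{-2^{-t}}\qquad\text{for all }1\le t\le T.$$

Let $M^*(T,\varepsilon)$ be the smallest batch size from which onward Forward Training guarantees $\mathbb E[\mathcal E_T]\le\varepsilon$ on all such HMMs with $n\le4T+98$ and $\kappa\le3$.

**Corollary 3.** *For every fixed $\varepsilon\in(0,\beta/3)$ and all sufficiently large $T$,*

$$T-3\ \le\ \log_2\log_2M^*(T,\varepsilon)\ \le\ T+\log_2\log_2T+O(1).$$

The HMM in Theorem 1 has transitions of probability $1/M$, but a good filter does not need to learn them. To show this we use the standard idea of recovering transitions from pair frequencies (see, e.g., Kontorovich et al., 2013).

**Proposition 4.** *On every HMM of Section 3.1, the frequencies of consecutive pairs of symbols in $M$ trajectories determine a sequence of updates in $\mathcal F$ with $\mathbb E[\mathcal E_t]\le4\kappa^2nt/\sqrt M$.*

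### 4.3 Stationary Filters

With infinite data, Forward Training makes no first mistake, so there is nothing to amplify. DAgger can inherit a mistake from its initialization. If a block feeds into itself, the mistake sustains itself.

For a small constant $\eta>0$, take the emissions (1), start in $o$, and use the following transitions.

| from | to $o$ | to $c$ | to $d$ | to $i$ |
|---|---|---|---|---|
| $o$ | $1/2$ | $1/2-\eta$ | $\eta$ | $0$ |
| $c$ or $d$ | $1-\eta^2$ | $0$ | $0$ | $\eta^2$ |
| $i$ | $0$ | $0$ | $1$ | $0$ |

This chain is irreducible and aperiodic, and every symbol other than $d$ reveals the state.

**Theorem 5.** *There are absolute constants $\eta,\beta'>0$ such that the following holds for this HMM and every $T\ge3$. Run DAgger over $\mathcal F$ with infinitely many trajectories, starting from*

$$W^{(0)}=(1-4\eta^2)P+\eta^2\mathbf 1\mathbf 1^\top.$$

*Then every iterate, including $W^{(0)}$, has $\frac1T\sum_{t=1}^T\mathcal E_t\ge\beta'$. The same holds for every initial stochastic matrix in a neighborhood of $W^{(0)}$, which may depend on $T$.*

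Selecting the best iterate on validation data therefore does not help.

Both lower bounds extend to a window of $k$ stacked future symbols, when the class is $(OW_1q,\dots,OW_kq)$ with independent stochastic matrices $W_j$ and with $q$ computed from the first component of the state. This class contains the Bayes filter, at $W_j=P^j$. The loss separates over components, so the first component is trained exactly as above.

## 5. Conclusion

Training a filter on its own states can amplify errors instead of correcting them. For least squares over the transition matrices of an observable HMM, the worst-case sample complexity of Forward Training is doubly exponential in the horizon, and DAgger can be inconsistent.

These results have limits. The HMM in Theorem 1 depends on $M$, the constants $\beta$ and $\beta'$ are small and not optimized, and Theorem 5 does not cover every initialization. The lower bounds concern exact, unregularized least squares. We leave open whether regularization or the logarithmic loss restores a polynomial rate.

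## Appendix A. Least Squares on One Block

In both of our HMMs, each state either belongs to a block with emissions (1), or always emits a symbol that no other state emits. Every posterior is therefore supported on one block or on one state. The least-squares problem separates accordingly over the columns of $W$.

Fix a block $\{c,d,i\}$, and let $o',c',d',i'$ be the four states that follow it. In the four-state HMM these are $o,c,d,i$ again. The data for the block form a measure $\nu$, of total mass at most one, on *pairs* $(q,y)$. Here $q$ is a posterior on the block and $y$ is the next symbol. In our HMMs, $y$ always lies in $\{o',d',i'\}$. We write $\nu[g;A]$ for the integral of $g$ over the set $A$.

Let $W$ minimize $\nu[\|OWq-e_y\|^2]$ over stochastic matrices, and put

$$\hat m=OWq,\qquad w_s=OWe_s,\qquad u_s=1-W(o'|s).$$

Then $1-\hat m(o')=\sum_sq_su_s$.

**Lemma A.1.** *Let $s\in\{c,d,i\}$ satisfy $\nu[q_s^2]>0$.*

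*(a) The column $W(\cdot|s)$ is supported on $\{o',d',i'\}$, and $W(i'|s)\,\nu[q_s^2]\le2\,\nu[q_s;\,y=i']$.*

*(b) $(1-u_s)\,\nu[q_s^2;\,y=d']\le\nu[q_s\|\hat m-e_y\|;\,y\ne d']$.*

*(c) If $u_s>0$, then $\nu[q_s(1-\hat m(o'))]\le2\,\nu[q_s;\,y\ne o']$.*

*Proof.* Let $r=\nu[q_s(\hat m-e_y)]$, and let $g_j=\langle Oe_j,r\rangle$ for each state $j$. The derivative of the loss in $W(j|s)$ is $2g_j$. Hence every $j$ in the support of $W(\cdot|s)$ minimizes $g_j$. The coordinates of $r$ sum to zero, and $r_x\ge0$ for $x\notin\{o',d',i'\}$.

(a) We have $g_{o'}+2g_{i'}=r_{o'}+r_{d'}+r_{i'}\le0$. So every $j$ in the support satisfies $g_j\le0$, as well as $g_j\le g_{d'}$.

A state $j\notin\{o',c',d',i'\}$ emits no symbol that occurs as a target. If it were in the support, then $g_j\ge W(j|s)\,\nu[q_s^2]\,\|Oe_j\|^2>0$, a contradiction.

If $j\in\{c',i'\}$ is in the support, then $r_j=2g_j-g_{d'}\le g_j\le0$. Since $\hat m(j)\ge q_sW(j|s)/2$, this gives

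$$W(j|s)\,\nu[q_s^2]\le2\,\nu[q_s;\,y=j].$$

For $j=c'$ the right side is zero, so $c'$ is not in the support.

(b) Optimality gives $\langle w_s-e_{d'},r\rangle\le0$. Any two probability vectors $v,w$ satisfy

$$\langle v-e_{d'},w-e_{d'}\rangle=(1-v_{d'})(1-w_{d'})+\sum_{x\ne d'}v_xw_x\ge0.$$

Expanding $\hat m=\sum_jq_jw_j$, we obtain $\langle w_s-e_{d'},\hat m-e_{d'}\rangle\ge q_s\|w_s-e_{d'}\|^2$. We use this on the pairs with $y=d'$ and Cauchy–Schwarz on the others:

$$\|w_s-e_{d'}\|^2\,\nu[q_s^2;\,y=d']\le\|w_s-e_{d'}\|\;\nu[q_s\|\hat m-e_y\|;\,y\ne d'].$$

The claim follows because $\|w_s-e_{d'}\|\ge w_s(o')=1-u_s$.

(c) Some $j\ne o'$ is in the support, so $\langle v,r\rangle\le0$ for $v=Oe_j-e_{o'}+\mathbf 1$. We have $v_{o'}=0$, and all other coordinates of $v$ lie in $[1,2]$. Therefore

$$\nu[q_s(1-\hat m(o'))]\le\nu[q_s\langle v,\hat m\rangle]\le\nu[q_sv_y]\le2\,\nu[q_s;\,y\ne o'].\qquad\square$$

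Call a pair *fresh* if its trajectory has just entered the block from an outside state $o$, and *old* otherwise. Set $L=1000$. For $0<a\le\eta$, call $\nu$ **$a$-misleading** if the following conditions hold.

- **(M1)** Every fresh pair has $q_d\le La$ and $q_i\le La^2$. Fresh pairs with $q_d\ge a/L$ have mass at least $1/L$. Fresh pairs with $y\ne o'$ have mass at most $L\eta a$.
- **(M2)** Old pairs have mass at most $La^2$. Old pairs that have $y=i'$, or that have both $y=o'$ and $q_i>\sqrt\eta$, have mass at most $L\eta a^2$.
- **(M3)** For each $s\in\{d,i\}$, old pairs with $y=d'$ and $q_s\ge1/3$ have mass at least $a^2/L$.

An average of $a$-misleading measures is $a$-misleading.

**Lemma A.2.** *There are absolute constants $\theta,C_1,\eta_0>0$ such that, if $0<a\le\eta\le\eta_0$ and $\nu$ is $a$-misleading, then every minimizer $W$ satisfies*

$$W(o'|c)=1,\qquad W(c'|s)=0,\quad W(d'|s)\ge\theta,\quad W(i'|s)\le C_1\eta\quad\text{for }s\in\{d,i\}.\tag{2}$$

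*Proof.* All implied constants depend only on $L$. For small $\eta$, fresh pairs have $q_c\ge1/2$. For $s\in\{d,i\}$, conditions (M1)–(M3) and $a\le\eta$ give the lower bounds

$$\nu[q_c^2]=\Omega(1),\qquad\nu[q_cq_d]=\Omega(a),\qquad\nu[q_s^2;\,y=d']=\Omega(a^2),$$

and the upper bounds

$$\nu[1;\,y\ne o']=O(\eta a),\qquad\nu[q_d^2]=O(a^2),$$
$$\nu[q_s;\,y=i']=O(\eta a^2),\qquad\nu[q_i^2;\,y=o']=O(\eta a^2).$$

Lemma A.1(a) now gives $W(c'|s)=0$ and $W(i'|s)=O(\eta)$ for $s\in\{d,i\}$.

If $u_c>0$, Lemma A.1(c) gives $u_c\,\nu[q_c^2]+u_d\,\nu[q_cq_d]=O(\eta a)$. Thus

$$u_c>0\quad\Longrightarrow\quad u_c=O(\eta a)\ \text{ and }\ u_d=O(\eta).\tag{3}$$

In particular, $u_c=O(\eta a)$ in all cases.

On pairs with $y=o'$,

$$\|\hat m-e_y\|\le\sqrt2\,(1-\hat m(o'))\le\sqrt2\,(u_c+q_du_d+q_i).$$

In $L^2(\nu)$ restricted to $\{y=o'\}$, the right side has norm $O(a(u_d+\sqrt\eta))$. In the same space, $q_d$ has norm $O(a)$ and $q_i$ has norm $O(a\sqrt\eta)$. Pairs with $y=i'$ contribute $O(\eta a^2)$ to the right side of Lemma A.1(b). That inequality and Cauchy–Schwarz yield

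$$1-u_d=O(u_d+\sqrt\eta),\qquad1-u_i=O(\sqrt\eta).$$

So for small $\eta$, both $u_d$ and $u_i$ exceed an absolute constant $2\theta>0$. By (3), this forces $u_c=0$. Finally, $W(d'|s)=u_s-W(i'|s)\ge\theta$. $\square$

From now on we fix $\eta\le\min\{\eta_0,\ 1/100,\ \theta/4,\ (\theta/C_1)^2\}$.

**Lemma A.3.** *Let $W$ satisfy (2), let $q$ be a posterior on the block, and let $q'=q(OWq,d')$ be the next posterior after the symbol $d'$. Then $q'\ne e_{c'}$. If $q\ne e_c$, then moreover $q'_{c'}=0$ and $q'_{i'}\le\sqrt\eta$.*

*Proof.* If $q=e_c$, the symbol $d'$ has predicted probability zero, and the fallback rule gives $q'_{c'}=1/4$. Otherwise $q_d+q_i>0$. The prior $Wq$ then puts no mass on $c'$, at least $\theta(q_d+q_i)$ on $d'$, and at most $C_1\eta(q_d+q_i)$ on $i'$. Hence $q'_{i'}\le C_1\eta/\theta\le\sqrt\eta$. $\square$

## Appendix B. Proof of Theorem 1

### B.1 The System

Set $a_3=16/\sqrt M$ and $a_{t+1}=\sqrt{\eta a_t}$. Take $M_0$ large enough that $a_3\le\eta$. Then the sequence is nondecreasing, and

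$$\eta\ \ge\ a_t=\eta\,(a_3/\eta)^{2^{3-t}}\ \ge\ \eta\,M^{-2^{2-t}}.\tag{4}$$

The HMM has a start state, the states $o_2,r_1,\dots,r_{100}$, and the states $o_t,c_t,d_t,i_t$ for $3\le t\le T+1$. This makes $4T+98$ states. Each group of four has the emissions (1), and every other state emits its own name, so $\kappa=3$. The transitions are as follows.

- The start state moves to each $r_j$ with probability $1/M$, and otherwise to $o_2$.
- Each $r_j$ moves to $i_3$.
- The state $o_{t-1}$ moves to $o_t,c_t,d_t$ with probabilities $\frac12,\ \frac12-a_t,\ a_t$.
- The states $c_t$ and $d_t$ move to $i_{t+1}$ with probability $\eta a_t=a_{t+1}^2$, and otherwise to $o_{t+1}$.
- The state $i_t$ moves to $d_{t+1}$.
- The states of layer $T+1$ are absorbing.

We have $\Pr(s_t=i_t)\le a_t^2$ for all $t\ge3$. At times $2,\dots,T$, every state other than the $r_j$ and $i_t$ moves to the next outside state with probability at least $1/2$. Hence $\Pr(s_t=o_t)\ge1/3$ for $t\ge2$.

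An old pair at time $t$ has either $s_t=i_t$, or $s_{t-1}=i_{t-1}$ and $s_t=d_t$. These facts give the following bounds, the last one for large $M$.

| | Event | Probability | Range |
|---|---|---|---|
| E1 | $x_{t-1}=o_{t-1}$ and $x_t=d_t$ | $\ge1/12$ | $t\ge3$ |
| E2 | the pair at $t$ is fresh and $x_{t+1}\ne o_{t+1}$ | $\le\eta a_t$ | $t\ge3$ |
| E3 | the pair at $t$ is old | $\le2a_t^2$ | $t\ge4$ |
| E4 | the pair at $t$ is old and $x_{t+1}=i_{t+1}$ | $\le\eta a_t^2$ | $t\ge4$ |
| E5 | $(x_{t-2},x_{t-1},x_t)=(o_{t-2},d_{t-1},d_t)$ | $\ge a_t^2/24$ | $t\ge4$ |
| E6 | $(x_{t-2},x_{t-1},x_t)=(o_{t-2},d_{t-1},i_t)$ | $\ge a_t^2/24$ | $t\ge4$ |
| E7 | $s_3=i_3$ | $\le\eta a_4^2$ | $t=4$ |

On E5 and E6 the true state is $i_t$, so the next symbol is $d_{t+1}$.

### B.2 A Good Event for the Training Data

Call the batch used at step $t$ "batch $t$". We require three properties of the batches.

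**(G1) Frequencies.** Each bound in the table holds, up to a factor of two, for the frequencies in batch $t$.

Every number in the table is at least $\eta a_4^2=16\eta^2/\sqrt M$. By Chernoff bounds, (G1) fails with probability $O(T)\,e^{-\Omega(\eta^2\sqrt M)}$. This tends to zero because $T\le M$.

**(G2) Outside columns.** For $3\le t\le T$, the learned column $v=W_{t-1}(\cdot|o_{t-1})$ satisfies

$$v(d_t)\in[a_t/2,\,2a_t],\qquad v(c_t)\ge1/4,\qquad v(i_t)=0.$$

Let $\hat p$ be the empirical law of the symbol following $o_{t-1}$ in batch $t-1$. It is supported on $\{o_t,c_t,d_t\}$, and $v$ minimizes $\|Ov-\hat p\|$. If $\hat p(d_t)\ge\hat p(c_t)$, the unique minimizer is $O^{-1}\hat p$, for which

$$v(c_t)=2\hat p(c_t),\qquad v(d_t)=\hat p(d_t)-\hat p(c_t).$$

These two statistics have means $\frac12-a_t$ and $a_t$. With probability $1-e^{-\Omega(M)}$, they are based on at least $M/4$ trajectories. By Hoeffding's inequality, (G2) fails at step $t$ with probability at most $2e^{-Ma_t^2/32}+e^{-\Omega(M)}$. The sum over $t$ is $2e^{-8}+o(1)$.

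**(G3) A first mistake.** In a given batch, let $N_{j,x}$ count the trajectories with $(x_2,x_3)=(r_j,x)$. We require that:

- some $j$ has $N_{j,d_3}\ge1$ and $N_{j,i_3}=0$ in batch 2, and has $N_{j,d_3}\ge1$ in batch 3;
- batch 3 contains a trajectory with $x_3=i_3$;
- at most $La_3^2M=256000$ trajectories of batch 3 visit the states $r_j$.

As $M\to\infty$, the 200 counts of a batch converge jointly to independent Poisson variables of mean $1/2$. In the limit, each $j$ independently meets the first requirement with probability at least $(1-e^{-1/2})^2e^{-1/2}>0.09$. This holds whether the two batches are identical or independent. Using Markov's inequality for the third requirement, (G3) fails with probability at most

$$0.91^{100}+e^{-50}+100/256000+o(1).$$

For $M_0$ large enough, (G1)–(G3) hold together with probability at least $0.99$. The rest of the proof is deterministic.

### B.3 Induction

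We show that the data for block $t$ are $a_t$-misleading for each $3\le t\le T$. By Lemma A.2, $W_t$ then satisfies (2) on that block.

*Fresh pairs.* A fresh pair has prior $v$ from (G2). If $x_t=c_t$, then $q=e_{c_t}$. If $x_t=d_t$, then $q_i=0$ and

$$q_d=\frac{v(d_t)}{v(d_t)+v(c_t)/2}\in[a_t/2,\,16a_t].\tag{5}$$

Together with the frequencies of E1 and E2, this proves (M1) for every $t$.

*Old pairs at $t=3$.* All of them have true state $i_3$, and hence $y=d_4$. So (M2) follows from the third part of (G3).

For the index $j$ in (G3), the only target seen after $r_j$ in batch 2 is $d_3$. Hence $W_2(d_3|r_j)=1$, and batch 3 contains an old pair with $q=e_{d_3}$. It also contains one with $q=e_{i_3}$. Each has mass $1/M=a_3^2/256$, which proves (M3).

*Old pairs at $t\ge4$.* Assume that $W_3,\dots,W_{t-1}$ satisfy (2).

On E5, the posterior at time $t-1$ is not $e_{c_{t-1}}$, by (5). Lemma A.3 therefore gives $q_d\ge1-\sqrt\eta$ at time $t$. On E6 we have $q=e_{i_t}$. This proves (M3).

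The frequencies of E3 and E4 give everything in (M2) except the bound on old pairs with $y=o_{t+1}$ and $q_i>\sqrt\eta$. An old pair with $y=o_{t+1}$ has $s_{t-1}=i_{t-1}$ and $x_t=d_t$. For $t=4$, the frequency of E7 bounds the mass of all such pairs.

For $t\ge5$, such a trajectory was in a block at time $t-2$, and $x_{t-1}$ is $i_{t-1}$ or $d_{t-1}$. In the first case the posterior at time $t-1$ is $e_{i_{t-1}}$. In the second case, Lemma A.3 for $W_{t-2}$ shows that it is not $e_{c_{t-1}}$. In both cases, Lemma A.3 for $W_{t-1}$ gives $q_i\le\sqrt\eta$ at time $t$. This proves (M2) and completes the induction.

### B.4 The Excess Error

Consider a new trajectory in E1. Its true state is $c_t$ or $d_t$, so $1-m_{t+1}(o_{t+1})=\eta a_t$. By (2) and (5), the learned filter has $1-\hat m_{t+1}(o_{t+1})\ge\theta a_t/2$. Since $\eta\le\theta/4$,

$$\mathcal E_t\ \ge\ \frac1{12}\Big(\frac{\theta a_t}4\Big)^2.\tag{6}$$

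By (4), the theorem holds with $\beta=\theta^2\eta^2/192$. $\square$

## Appendix C. Proofs of Theorem 2, Corollary 3 and Proposition 4

Let $v,w$ be nonnegative vectors with normalizations $\bar v,\bar w$, where the normalization of zero may be any probability vector. The triangle inequality gives

$$\|v\|_1\,\|\bar v-\bar w\|_1\le\|v-w\|_1+\big|\|w\|_1-\|v\|_1\big|\le2\|v-w\|_1.\tag{7}$$

We also use $\|p-p'\|^2\le\|p-p'\|_1$ for probability vectors $p,p'$.

### C.1 Proof of Theorem 2

Condition on $x_1,\dots,x_{t-1}$. For each symbol $x$, apply (7) to

$$v_s=O(x|s)(O^{-1}m_t)_s,\qquad w_s=O(x|s)(O^{-1}\hat m_t)_s,$$

and sum over $x$. Since $OP$ does not increase $\ell_1$ distances,

$$\mathbb E_{x_t}\|F_P(\hat m_t,x_t)-m_{t+1}\|^2\le2\|O^{-1}(\hat m_t-m_t)\|_1\le2\kappa\sqrt n\,\|\hat m_t-m_t\|.\tag{8}$$

To bound the estimation error we use two standard results.

- If a concept class has $p$ real parameters and membership can be decided with $\tau$ arithmetic operations and comparisons, then its VC dimension is $O(p\tau)$ (Goldberg & Jerrum, 1995).
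- A class of $[0,2]$-valued functions with pseudo-dimension $D$ has expected uniform deviation $O(\sqrt{D/M})$ on $M$ independent samples (van der Vaart & Wellner, 1996, Theorems 2.6.7 and 2.14.1).

View the step-$t$ loss on a trajectory as a function of all of $W_1,\dots,W_t$. It has $tn^2$ parameters and is computed with $O(tn^2)$ operations. Its expected uniform deviation is therefore $O(Tn^2/\sqrt M)$. This bound is uniform over the earlier matrices, so it also applies when the batch is shared.

The empirical loss of $W_t$ is at most that of $P$ on the same states. Subtracting the Bayes loss, and using (8) and Jensen's inequality, we get

$$\mathbb E[\mathcal E_t]\le2\kappa\sqrt{n\,\mathbb E[\mathcal E_{t-1}]}+C_0Tn^2M^{-1/2},\qquad\mathcal E_0=0,$$

for an absolute constant $C_0$. Let $B=\max(16\kappa^2n,\ 2C_0Tn^2)$. If $\mathbb E[\mathcal E_{t-1}]\le BM^{-2^{1-t}}$, then each term on the right is at most $\frac B2M^{-2^{-t}}$. Since $\kappa\ge1$, the theorem follows by induction. $\square$

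### C.2 Proof of Corollary 3

At $M=2^{2^{T-3}}$, Theorem 1 gives $\mathbb E[\mathcal E_T]\ge0.99\,\beta/2>\varepsilon$. By Theorem 2, every $M\ge(C'T^3/\varepsilon)^{2^T}$ suffices, for an absolute constant $C'$. Taking logarithms twice gives the claim. $\square$

### C.3 Proof of Proposition 4

Let $J_t$ be the joint law of $(s_t,s_{t+1})$, so that $OJ_tO^\top$ is the law of $(x_t,x_{t+1})$. Let $\hat Q_t$ be the empirical version of the latter, and put $\hat J_t=O^{-1}\hat Q_tO^{-\top}$. An empirical law on $n^2$ points has expected $\ell_1$ error at most $n/\sqrt M$. Hence, in the entrywise norm,

$$\mathbb E\|\hat J_t-J_t\|_1\le\kappa^2n/\sqrt M.$$

Let $W_t(\cdot|s)$ be the normalized positive part of row $s$ of $\hat J_t$. Taking positive parts does not increase the error, so (7) gives

$$\sum_s\Pr(s_t=s)\,\|W_t(\cdot|s)-P(\cdot|s)\|_1\le2\|\hat J_t-J_t\|_1.$$

Now replace the true transitions by the estimated ones, one step at a time, starting from the last. This shows that the true and estimated laws of $(x_1,\dots,x_{t+1})$ are within $2\sum_{j\le t}\|\hat J_j-J_j\|_1$ in $\ell_1$.

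On every history of positive estimated probability, the rollout of $F_{W_1},\dots,F_{W_t}$ computes the estimated conditional law of $x_{t+1}$. Applying (7) to each history and summing gives

$$\mathcal E_t\le4\sum_{j\le t}\|\hat J_j-J_j\|_1.$$

Taking expectations completes the proof. $\square$

## Appendix D. Proof of Theorem 5

Use the constant $\eta$ of Appendix A and put $a=\eta$, so that $\eta a=a^2$. As in Appendix B.1, $\Pr(s_t=o)\ge1/3$ and $\Pr(s_t=i)\le a^2$ at all times. Drop the layer indices from the table there and set $a_t=a$. The upper bounds for E2–E4 then hold for all $t$. The bound for E1 holds for $t\ge2$, and those for E5 and E6 hold for $t\ge3$. Averaging over $t=1,\dots,T$ loses at most a factor of three in the lower bounds.

Call $W$ *trapped* if it satisfies (2) and $W(\cdot|o)=P(\cdot|o)$.

**A trapped matrix generates $a$-misleading data.** Fresh pairs have the true prior, so (5) holds, and (M1) follows from E1 and E2. On E5, Lemma A.3 gives $q_d\ge1-\sqrt\eta$, and on E6 we have $q=e_i$. This proves (M3).

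An old pair with $y=o$ has $s_{t-1}=i$, so its trajectory was in the block at time $t-2$. Applying Lemma A.3 as in Appendix B.3 gives $q_i\le\sqrt\eta$. Together with E3 and E4, this proves (M2).

**The matrix $W^{(0)}$ generates $a$-misleading data.** Its column at $o$ puts mass in $[a/2,2a]$ on $d$, at least $1/4$ on $c$, and $a^2$ on $i$. So a fresh pair with symbol $d$ has $q_d\in[a/2,16a]$ and $q_i\le4a^2$. With E1 and E2, this proves (M1).

Consider the event

$$(x_{t-2},x_{t-1},x_t)=(o,c,d),\tag{9}$$

which has probability at least $a^2/30$ for $t\ge3$. On this event the true state is $i$, so $y=d$. The filter's prior masses on $c$ and $d$ both equal $a^2$, and its prior mass on $i$ is at most $2a^2$. Hence $q_d\ge2/5$. Together with E6, this proves (M3).

For (M2), it remains to consider an old pair at time $t$ with $y=o$. Its trajectory was in the block at time $t-2$ and in state $i$ at time $t-1$. The case where the pair at time $t-2$ is also old has probability at most $2a^4\le\eta a^2$, which (M2) allows.

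Otherwise the pair at time $t-2$ is fresh and has $q_i\le4a^2$. The prior at time $t-1$ then puts $a^2$ on $c$, at most $5a^2$ on $d$, and at least $a^2$ on $i$. After either possible symbol, the posterior at time $t-1$ has $q_i\ge1/12$. The prior at time $t$ therefore puts at least $1/24$ on $d$ and at most $2a^2$ on $i$. So $q_i\le24a^2<\sqrt\eta$ at time $t$, which proves (M2).

**Induction.** With infinite data, every regression recovers the column $P(\cdot|o)$ exactly. Averages of $a$-misleading measures are $a$-misleading. Lemma A.2 therefore shows, by induction, that $W^{(N)}$ is trapped for every $N\ge1$.

**Excess error.** A trapped filter satisfies (6) at every $t\ge2$, so its average excess error is at least $\theta^2a^2/384$. For $W^{(0)}$, on the event (9) the true probability that the next symbol is $o$ is zero, while the filter predicts at least $1/5$. Its average excess error is therefore at least $a^2/2250$. Let $\beta'$ be half the smaller of these two constants.

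**Nearby initializations.** All entries of $W^{(0)}$ are positive. For fixed $T$ there are finitely many histories, and the posterior on each is continuous in the matrix near $W^{(0)}$. The bounds proved above on these posteriors have strict slack relative to (M1)–(M3), and the excess error exceeds $\beta'$. The argument thus applies to every stochastic matrix sufficiently close to $W^{(0)}$. $\square$
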